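# Counting the Frequencies that Tuned Random Features Can Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuned random features (TRF) learn a translation-invariant kernel by reweighting $D$ Fourier features, with the weights penalised in the reproducing kernel Hilbert space (RKHS) of a meta-kernel. In this paper we ask how many different frequencies such a method can learn from $N$ samples. Our measure is total learnability: the coefficient recovered from noiseless samples of one frequency, summed over frequencies. For a fixed kernel this is at most $N$. We prove that, with the exact RKHS penalty and any pointwise non-negative meta-kernel, it is less than $N(N+1)/2$ for every choice of inputs, and that it can be as large as $(N-1)^2/2$. If the output may be affinely recalibrated, the corresponding limit has order $N^3$, which is also attained. The ridge approximation to the penalty used in practice can escape both limits. We define a capacity that determines the sample complexity, up to logarithmic factors, when the features are orthonormal and the meta-kernel is homogeneous. Finally, for $D=2^n$ parities and an RBF meta-kernel of suitable length-scale, we show that the exact penalty needs $\Omega(D)$ samples, while $D^{o(1)}$ suffice with ridge $D^{-\beta}$ for any fixed $\beta>0$.

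## 1 Introduction

A kernel method commits to a feature space before it sees any labels. The price of this commitment is known precisely. Given $N$ inputs the predictor lies in a fixed $N$-dimensional space, so only about $N$ orthogonal targets can be learned (Hsu 2025). For kernel ridge regression this becomes a conservation law: the learnabilities of an orthonormal basis sum to at most $N$ (Simon et al. 2023).

Kernel learning tries to avoid this price by letting the labels shape the kernel. With random Fourier features (Rahimi and Recht 2007) this can be done by reweighting frequencies. Fourier kernel learning (FKL) (Băzăvan, Li, and Sminchisescu 2012) penalises the Euclidean norm of the weights. Tuned random features (TRF) (Shilton et al. 2022) instead penalise their norm in the RKHS of a *meta-kernel* on frequency space, and approximate that norm by a ridge regression with parameter $\gamma$. The user therefore has a very large family of penalties to choose from.

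In this paper we ask what replaces the limit $N$ when the kernel is tuned in this way, and whether a well-chosen meta-kernel can raise it. We first consider the exact penalty ($\gamma=0$) with a pointwise non-negative meta-kernel, such as an RBF or Matérn kernel. For noiseless single-frequency targets, the largest possible total learnability is $N^2/2+\mathcal O(N)$, and the delta meta-kernel of FKL already reaches it. After affine recalibration, the number of orthogonal targets that can be learned is at most of order $N^3$, and the delta meta-kernel again reaches this order.

We then show that $\gamma$ can change the answer completely. For orthonormal features and homogeneous meta-kernels we find the sample complexity at every $\gamma$, up to logarithmic factors. Increasing $\gamma$ reverses the effect of the meta-kernel's width, and we give examples where it reduces the sample complexity exponentially. Figure 1 summarises the results.

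### 1.1 Notation

We write $\mathbf a^\dagger$ for the conjugate transpose, $\mathbf 1$ for the all-ones vector and $\mathbf e_j$ for a coordinate vector. The relation $\ge$ is entrywise, and $\succeq$ is the semidefinite order. For a real matrix $\mathbf H\succ0$ we put $\langle\mathbf u,\mathbf v\rangle_{\mathbf H}=\mathbf u^{\mathrm T}\mathbf H\mathbf v$, with norm $\|\cdot\|_{\mathbf H}$.

The *design* is the list of training inputs $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^d$, where $N\ge2$. Test inputs have distribution $P$, and $\|\cdot\|_P$ is the $L^2(P)$ norm. We write $\mathcal V=\{\boldsymbol\alpha\in\mathbb C^N:\sum_i\alpha_i=0\}$, and $\boldsymbol\Pi$ for the orthogonal projection onto $\mathcal V$. The letter $C$ denotes absolute constants.

## 2 Background: Tuned Random Features

Fix frequencies $\boldsymbol\omega_1,\dots,\boldsymbol\omega_D$. If they are random, we condition on them. Let $\chi_j(\mathbf x)=e^{\mathrm i\boldsymbol\omega_j^{\mathrm T}\mathbf x}$, and let $\boldsymbol\Gamma=[\kappa(\boldsymbol\omega_j,\boldsymbol\omega_k)]_{j,k}$ be the Gram matrix of a real meta-kernel $\kappa$. After absorbing the feature normalisation into $\lambda$, TRF outputs $f=\sum_jw_j\chi_j+b$, where $\mathbf w\in\mathbb C^D$, $b\in\mathbb C$ and the density vector $\mathbf u\in\mathcal U$ minimise

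$$\boxed{\;\frac1N\sum_i\ell(f(\mathbf x_i),y_i)+\frac\lambda2\sum_j\frac{|w_j|^2}{u_j}+\frac\Lambda2\|\mathbf u-\mathbf 1\|_{\mathbf H}^2\;}\tag{1}$$

Here $\lambda,\Lambda>0$, the value $u_j=0$ forces $w_j=0$, we read $0/0$ as $0$, and

$$\mathbf H=\mathbf H_\gamma=(\boldsymbol\Gamma+\gamma D\mathbf I)^{-1}\boldsymbol\Gamma(\boldsymbol\Gamma+\gamma D\mathbf I)^{-1},\qquad\gamma\ge0 .$$

We make three standing assumptions:

1. The matrix $\boldsymbol\Gamma$ is positive definite. Neither it, the frequencies nor $\gamma$ depends on the labels.
2. The loss $\ell(\cdot,y):\mathbb C\to\mathbb R$ is convex and is minimised at $y$. Examples are the square loss $\frac12|\cdot-y|^2$ and, for labels of modulus one, the hinge loss.
3. The set $\mathcal U$ is either $\{\mathbf u\ge\mathbf 0\}$ or $\{\mathbf u\ge\mathbf 1\}$. Shilton et al. (2022) formulate TRF with the first and train with the second. Our results hold for both.

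At $\gamma=0$ we have $\mathbf H=\boldsymbol\Gamma^{-1}$. Then $\|\mathbf u-\mathbf 1\|_{\mathbf H}$ is the least RKHS norm of a function taking the values $u_j-1$ at the frequencies. We call this the *exact penalty*.

### 2.1 Limits of Fixed and Learned Kernels

The limit for fixed kernels comes from a dimension argument, which Hsu (2025) traces to Barron (1993). We take the notion of learnability from Simon et al. (2023).

When $\boldsymbol\Gamma=\mathbf I$, problem (1) is a form of $L_2$ multiple kernel learning. Cortes, Mohri, and Rostamizadeh (2009) showed that the optimal kernel weights are then, up to normalisation, quadratic in the dual variables. Equation (4) below is the meta-kernel version of their formula. The Rademacher complexity in this case grows as $D^{1/4}$ (Cortes, Mohri, and Rostamizadeh 2010), so it is to be expected that about $\sqrt D$ samples suffice. The lower bounds of Kloft and Blanchard (2011) and Suzuki (2011) concern whole hypothesis balls for $\ell_p$ or isotropic norms. They do not bound what the estimator recovers of a single feature. General quadratic penalties, which include 1-norm kernel learning, were introduced by Hinrichs et al. (2012).

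For $\boldsymbol\Gamma=\mathbf I$ and small $\Lambda$, TRF is close to minimum $\ell_{4/3}$-norm interpolation. Donhauser et al. (2022) analyse minimum $\ell_p$-norm and maximum-margin interpolators with Gaussian features. At $p=4/3$ their range is $D\lesssim N^2$, up to logarithms. Our limits hold for every design and every non-negative meta-kernel, and our recalibrated estimator works up to $D\asymp N^3$.

We borrow three further ideas. Lemma 2 is the leverage-score bound, and applying it to tensor squares is a known way to bound total $\ell_4$ sensitivity (see Woodruff and Yasuda 2023). The cubic rule in Theorem 2(b) is that of a dense associative memory (Krotov and Hopfield 2016). The squared polynomial used for Theorem 6 is a certificate of the kind used in coding theory (Delsarte 1973).

| Method | Necessary | Sufficient |
|---|---|---|
| Fixed kernel (known) | $\Omega(D)$ | |
| TRF, $\gamma=0$, $\boldsymbol\Gamma\ge0$ | $\Omega(D^{1/2})$ | $\tilde{\mathcal O}(D^{1/2})$ for $\boldsymbol\Gamma=\mathbf I$ |
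| The same, optimally recalibrated | $\Omega(D^{1/3})$ | $\mathcal O(D^{1/3})$ for $\boldsymbol\Gamma=\mathbf I$ |
| Homogeneous, $\gamma=0$ | $\Omega(\sqrt{Dr})$ | $\tilde{\mathcal O}(\sqrt{Dr})$ |
| Homogeneous, $\gamma\ge r/D$ | $\Omega(\sqrt{D/r})$ | $\tilde{\mathcal O}(\sqrt{D/r})$ |

Figure 1: Noiseless samples needed to learn each of $D$ frequencies to a small constant error, with orthonormal features. In the last two rows $\boldsymbol\Gamma\ge0$ has unit diagonal and row sum $r$. The tilde hides powers of $\log D$.

## 3 Learnability of Tuned Random Features

In this section we define learnability for TRF and express it in dual variables. Proofs not given in the main text are in the supplementary material.

### 3.1 Learning a Single Frequency

Fix the design and train on the labels $y_i=\chi_j(\mathbf x_i)$. Ideally TRF returns $w_j=1$. We define the *learnability* of frequency $j$ by

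$$L_j=\sup|w_j|,$$

where the supremum is over all $\lambda,\Lambda>0$, all admissible losses and all minimisers of (1). An upper bound on $L_j$ therefore applies even if $\lambda$, $\Lambda$ and the loss are chosen with knowledge of the target.

Let $\nu$ be the smallest eigenvalue of the Gram matrix of $1,\chi_1,\dots,\chi_D$ in $L^2(P)$. We say the features are *orthonormal* if this matrix is the identity, in which case $w_j$ is the inner product of $f$ with the target. Let $f_j$ be any output for target $\chi_j$. We will see that $L_j\le1$, so $\|f_j-\chi_j\|_P^2\ge\nu(1-L_j)^2$. By Jensen's inequality the mean risk satisfies

$$\mathcal E=\frac1D\sum_j\|f_j-\chi_j\|_P^2\;\ge\;\nu\Big(1-\frac1D\sum_jL_j\Big)^2 .\tag{2}$$

### 3.2 Learnability in Dual Form

Let $\boldsymbol\phi_j=[\chi_j(\mathbf x_i)]_i\in\mathbb C^N$.

**Lemma 1.** *For any labels and any minimiser of (1) there is $\boldsymbol\alpha\in\mathcal V$ such that, with $a_k=\boldsymbol\phi_k^\dagger\boldsymbol\alpha$ and $p_k=|a_k|^2$:*

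*(a) $w_k=u_ka_k$ for all $k$;*

*(b) $\mathbf u$ maximises $\mathbf p^{\mathrm T}\mathbf u'-\frac\Lambda\lambda\|\mathbf u'-\mathbf 1\|_{\mathbf H}^2$ over $\mathbf u'\in\mathcal U$;*

*(c) $\mathbf p^{\mathrm T}\mathbf u\le\operatorname{Re}\boldsymbol\alpha^\dagger\mathbf y$.*

*For the square loss one may take $N\lambda\alpha_i=y_i-f(\mathbf x_i)$.*

If $\mathbf y=\boldsymbol\phi_j$, then (c) gives $\mathbf p^{\mathrm T}\mathbf u\le|a_j|$. If also $w_j\ne0$, then (a) gives $|w_j|=u_jp_j/|a_j|$. Hence, when the target is $\chi_j$,

$$\boxed{\;|w_j|\le\frac{u_jp_j}{\sum_ku_kp_k}\;}\tag{3}$$

The right side is the share of frequency $j$ in $\sum_k|w_k|^2/u_k$. Each target produces its own kernel, so we must bound these shares uniformly over the kernels that can arise. We use the following fact.

**Lemma 2.** *Let $F_1,\dots,F_D$ be positive semidefinite Hermitian forms on a space of complex dimension $m$. There are $s_j\ge0$ with $\sum_js_j\le m$ such that $F_j\preceq s_j\sum_kF_k$ for every $j$.*

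## 4 Theoretical Analysis

We first prove the two limits for the exact penalty, and then treat all $\gamma\ge0$.

### 4.1 The Quadratic Limit

**Theorem 1.** *Let $\gamma=0$.*

*(a) If $\boldsymbol\Gamma\ge0$ then, for every design and every set of frequencies,*

$$\boxed{\;\sum_jL_j\le\frac{N(N+1)}2-1\;}$$

*(b) For every $N$ there are orthonormal features and a design for which $\boldsymbol\Gamma=\mathbf I$ gives $\sum_jL_j\ge(N-1)^2/2$.*

*Proof of (a).* The unconstrained maximiser in Lemma 1(b) is

$$\mathbf u=\mathbf 1+c\,\boldsymbol\Gamma\mathbf p,\qquad c=\frac\lambda{2\Lambda}.\tag{4}$$

Because $\boldsymbol\Gamma\ge0$ this vector lies in $\mathcal U$, so it is the learned density. Thus $u_jp_j=p_j+cq_j$, where

$$p_j=|\boldsymbol\phi_j^\dagger\boldsymbol\alpha|^2,\qquad q_j=\sum_k\Gamma_{j,k}\big|(\boldsymbol\phi_j\otimes\boldsymbol\phi_k)^\dagger(\boldsymbol\alpha\otimes\boldsymbol\alpha)\big|^2 .$$

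The first is a positive semidefinite form in $\boldsymbol\alpha\in\mathcal V$. Since $\boldsymbol\Gamma\ge0$, the second is a positive semidefinite form in $\boldsymbol\alpha\otimes\boldsymbol\alpha$, which lies in the symmetric square $\operatorname{Sym}^2\mathcal V$. These forms do not depend on the labels, the loss, $\lambda$ or $\Lambda$. Lemma 2 therefore gives numbers $s_j,s_j'$, also independent of these choices, such that

$$p_j\le s_j\sum_kp_k,\qquad\sum_js_j\le N-1,\tag{5}$$

and

$$q_j\le s_j'\sum_kq_k,\qquad\sum_js'_j\le\frac{N(N-1)}2 .$$

By (3), $L_j\le s_j+s_j'$. Summing over $j$ completes the proof. ∎

By (2), small mean risk on $D$ orthonormal features requires about $\sqrt{2D}$ samples or more, even if the inputs are chosen optimally.

### 4.2 The Cubic Limit

A small coefficient $w_j$ may still be much larger than the other coefficients, in which case rescaling $f$ would recover the target. We therefore also consider the recalibrated error

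$$\operatorname{err}(f,g)=\min_{s,t\in\mathbb C}\|sf+t-g\|_P^2 .$$

**Theorem 2.** *Let $\gamma=0$.*

*(a) Let $\boldsymbol\Gamma\ge0$ and fix any design and frequencies. Let $g_1,\dots,g_J$ be any orthonormal functions in $L^2(P)$. Let $f_1,\dots,f_J$ be TRF outputs on this design, obtained with any labels, losses and values of $\lambda,\Lambda$. Then*

$$\frac1J\sum_m\operatorname{err}(f_m,g_m)\ge1-\frac{N^3}{2J}.$$

*(b) Let $\boldsymbol\Gamma=\mathbf I$, let the features be orthonormal, and draw the design i.i.d. from $P$. Use the square loss, the labels $\chi_j(\mathbf x_i)$ and $\Lambda=\frac12\lambda^{-3/2}$. Then for every $j$,*

$$\limsup_{\lambda\to\infty}\mathbb E\operatorname{err}(f,\chi_j)\le\frac2N+\frac{CD}{N^3}.$$

*Proof of (a).* By Lemma 1(a) and (4), every output has the form

$$f=b+\sum_ja_j\chi_j+c\sum_{j,k}\Gamma_{j,k}\,a_ja_k\overline{a_k}\,\chi_j .$$

The first sum is linear in $\boldsymbol\alpha$. The second is linear in $\boldsymbol\alpha\otimes\boldsymbol\alpha\otimes\overline{\boldsymbol\alpha}\in\operatorname{Sym}^2\mathcal V\otimes\mathcal V$. So all outputs and their recalibrations lie in one space $\mathcal W$, with

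$$\dim\mathcal W\le N+\tfrac12N(N-1)^2\le\tfrac12N^3 .$$

Applying Bessel's inequality to an orthonormal basis of $\mathcal W$ shows that the squared norms of the projections of the $g_m$ onto $\mathcal W$ sum to at most $\dim\mathcal W$. ∎

Thus for $D^{1/3}\ll N\ll D^{1/2}$ the exact penalty can find the right frequency. However, for most targets no choice of $\lambda$, $\Lambda$ or loss gives that frequency the right amplitude.

### 4.3 The Capacity of a Penalty

For $\gamma>0$ the matrix $\mathbf H^{-1}$ can have negative entries, and the preceding proofs no longer apply. We instead compare the cost of placing weight on one frequency with the cost of spreading it. Define

$$\sigma_j=\min\{\|\mathbf v\|_{\mathbf H}:\mathbf v\ge\mathbf 0,\ v_j=1\},\qquad M=\max\{\mathbf 1^{\mathrm T}\mathbf v:\mathbf v\ge\mathbf 0,\ \|\mathbf v\|_{\mathbf H}\le1\},$$

and the lower and upper *capacities*

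$$\boxed{\;\underline{\mathcal C}=\frac{D}{\|\mathbf 1\|_{\mathbf H}}\min_j\sigma_j,\qquad\overline{\mathcal C}=M\max_j\sigma_j\;}$$

Each measures how much total spectral weight can be bought for the price of unit weight on one frequency.

We call $\boldsymbol\Gamma$ *homogeneous* if it is invariant under a transitive group of permutations of the frequencies. Then all $\sigma_j$ are equal and $\mathbf H\mathbf 1=h\mathbf 1$ for some $h>0$. Since $\mathbf 1^{\mathrm T}\mathbf v=\langle\mathbf 1,\mathbf v\rangle_{\mathbf H}/h$, the Cauchy–Schwarz inequality gives $M=D/\|\mathbf 1\|_{\mathbf H}$. The two capacities then have a common value $\mathcal C_\gamma$, with

$$\mathcal C_\gamma^2=D\min\{\mathbf v^{\mathrm T}(\mathbf H/h)\mathbf v:\mathbf v\ge\mathbf 0,\ v_j=1\}.\tag{6}$$

**Theorem 3.** *Let $\gamma\ge0$. The entries of $\boldsymbol\Gamma$ may have either sign.*

*(a) For every design, $\frac1D\sum_jL_j\le(N-1)/\underline{\mathcal C}$.*

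*(b) Use the square loss and draw the design i.i.d. from any $P$. There are $\lambda,\Lambda$, depending only on $\mathbf H$ and $N$, for which the following holds with probability at least $1-\delta$. For every $g=\sum_kw_k^\circ\chi_k$ with $\|\mathbf w^\circ\|_1\le1$, the output on the labels $g(\mathbf x_i)$ satisfies*

$$\|f-g\|_P^2\le C\,\overline{\mathcal C}\;\frac{\log(2D)\log^3N+\log(1/\delta)}N .$$

*Proof of (a).* By Lemma 1(b), for every $\mathbf u'\in\mathcal U$,

$$\mathbf p^{\mathrm T}(\mathbf u'-\mathbf u)\le\tfrac{2\Lambda}\lambda\langle\mathbf u-\mathbf 1,\mathbf u'-\mathbf u\rangle_{\mathbf H}.\tag{7}$$

Taking $\mathbf u'=\mathbf u+\mathbf 1$ gives $\langle\mathbf u,\mathbf 1\rangle_{\mathbf H}\ge\|\mathbf 1\|_{\mathbf H}^2$. Hence $t=\|\mathbf u\|_{\mathbf H}/\|\mathbf 1\|_{\mathbf H}\ge1$, and $t\mathbf 1\in\mathcal U$. By Cauchy–Schwarz,

$$\langle\mathbf u-\mathbf 1,t\mathbf 1-\mathbf u\rangle_{\mathbf H}=(t+1)\big(\langle\mathbf u,\mathbf 1\rangle_{\mathbf H}-t\|\mathbf 1\|_{\mathbf H}^2\big)\le0 .$$

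So (7) with $\mathbf u'=t\mathbf 1$ gives $\mathbf p^{\mathrm T}\mathbf u\ge t\sum_kp_k$. We also have $u_j\le\|\mathbf u\|_{\mathbf H}/\sigma_j\le tD/\underline{\mathcal C}$. Substitute both bounds into (3) and apply (5), which does not involve $\mathbf H$. This gives $L_j\le s_jD/\underline{\mathcal C}$, and we sum over $j$. ∎

For orthonormal features and homogeneous $\boldsymbol\Gamma$ the two parts match. If $N\le\mathcal C_\gamma/2$ then $\mathcal E\ge1/4$ on every design. If $N$ exceeds $\mathcal C_\gamma$ by the logarithmic factors in (b), every frequency is learned.

## 5 Choosing the Ridge and the Meta-Kernel

In this section we evaluate the capacity for non-negative meta-kernels.

**Theorem 4.** *Let $\boldsymbol\Gamma\ge0$ have unit diagonal.*

*(a) Suppose $\boldsymbol\Gamma$ is homogeneous with row sum $r$. Then $\mathcal C_\gamma$ is non-increasing in $\gamma$, and*

$$\mathcal C_0=\sqrt{Dr},\qquad\sqrt{\frac Dr}\le\mathcal C_\gamma\le\Big(1+\frac r{\gamma D}\Big)\sqrt{\frac Dr}\quad(\gamma>0).$$

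*(b) Suppose every entry of $\boldsymbol\Gamma$ is at least $\kappa_0>0$, with no homogeneity assumption. Then $\overline{\mathcal C}\le(1+1/\gamma)/\sqrt{\kappa_0}$ for $\gamma>0$.*

The row sum $r\in[1,D]$ counts the frequencies that the meta-kernel treats as similar to a given one. Under the exact penalty, widening the meta-kernel raises the capacity from $\sqrt D$ towards $D$, the fixed-kernel value. For $\gamma\ge1$, widening it lowers the capacity towards a constant, and Theorem 3(b) becomes a guarantee of the kind associated with the lasso.

The identity

$$\mathbf H_\gamma^{-1}=\boldsymbol\Gamma+2\gamma D\mathbf I+\gamma^2D^2\boldsymbol\Gamma^{-1}$$

explains how this is consistent with Theorems 1 and 2. TRF with a ridge is exact TRF for a different Gram matrix, and the last term can give that matrix negative entries. The examples below therefore also show that non-negativity cannot be dropped from either theorem.

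## 6 Examples

Our first example uses an RBF reference kernel and an RBF meta-kernel, the two families used in the experiments of Shilton et al. (2022).

**Corollary 5.** *Let $P=\mathcal N(\mathbf 0,\mathbf I_d)$, and draw $D\le e^{d/50}$ frequencies i.i.d. from $\mathcal N(\mathbf 0,\mathbf I_d)$. Let $\kappa(\boldsymbol\omega,\boldsymbol\omega')=\exp(-\|\boldsymbol\omega-\boldsymbol\omega'\|^2/(2d))$. With probability at least $1-e^{-d/20}$ over the frequencies:*

*(a) for $\gamma=0$ and every design, $\mathcal E\ge(1-e^{-d/5})\big(1-\frac{N(N+1)}{2D}\big)_+^2$;*

*(b) for every $\gamma>0$, $\overline{\mathcal C}\le e(1+1/\gamma)$.*

So the exact penalty needs $\Omega(\sqrt D)$ samples here. For any fixed $\gamma>0$, a sample of size $\mathcal O(\log D\,(\log\log D)^3)$ gives any fixed accuracy.

Our second example tracks the capacity as $\gamma\to0$. Let $n\ge2$, let $P$ be uniform on $\{0,1\}^{n+1}$, and take the $D=2^n$ frequencies $\pi(1,\mathbf s)$ with $\mathbf s\in\{0,1\}^n$. The features are then orthonormal parities. Take the RBF meta-kernel $\exp(-\|\boldsymbol\omega-\boldsymbol\omega'\|^2/(2l^2))$ with $\tanh(\pi^2/(4l^2))=1/n$. This gives $l\sim\frac\pi2\sqrt n$, comparable with the typical distance between frequencies. Write $V_k=\sum_{i\le k}\binom ni$.

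**Theorem 6.** *In this example $\boldsymbol\Gamma$ is homogeneous and $\mathcal C_0\ge D/\sqrt e$. For $1\le k\le n$,*

$$\gamma\le\tfrac13(3n)^{-k}\ \Longrightarrow\ \mathcal C_\gamma\ge\tfrac13V_k,\qquad\qquad\gamma\ge n^{-k/2}\ \Longrightarrow\ \mathcal C_\gamma\le4V_k .$$

*Consequently $\mathcal C_\gamma$ is polynomially bounded in $n$ if and only if $1/\gamma$ is. If $\gamma=D^{-\beta}$ for a fixed $\beta>0$, then as $n\to\infty$,*

$$\mathcal C_\gamma=\exp\Big(\Theta\Big(\frac{n\log\log n}{\log n}\Big)\Big)=D^{o(1)} .$$

Shilton et al. (2022) recommend $\gamma$ between $D^{\epsilon-1}$ and $D^{-\epsilon}$. Throughout that range, $D^{o(1)}$ samples suffice in this example, while the exact penalty needs $\Omega(D)$. The dimension grows with $D$ in both examples, so they do not address the limit $D\to\infty$ in fixed dimension. The upper bounds use the values of $\lambda,\Lambda$ from Theorem 3(b), and training still involves all $D$ features.

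## 7 Conclusion

We have determined how far an exact penalty with a non-negative meta-kernel can raise the fixed-kernel limit of $N$ learnable frequencies. The answer is $N^2/2+\mathcal O(N)$ in total learnability, and order $N^3$ after recalibration. We have also shown that the ridge approximation can remove these limits, and that a single capacity governs the sample complexity for orthonormal features and homogeneous meta-kernels. The quadratic limit is proved for noiseless single-frequency targets. For general or noisy targets we have proved only the cubic limit.

## Supplementary Material

### A Proofs of Lemmas 1 and 2

*Lemma 1.* Identify $\mathbb C$ with $\mathbb R^2$. The loss term in (1) is finite and convex. The remaining terms, together with the constraint $\mathbf u\in\mathcal U$, form a proper convex function. By the subdifferential sum and chain rules there are $\xi_i\in\partial\ell(\cdot,y_i)$ at $f(\mathbf x_i)$ such that the minimiser of (1) also minimises the objective with the loss linearised along the $\xi_i$. Putting $\alpha_i=-\xi_i/(N\lambda)$, this objective is

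$$-\lambda\operatorname{Re}\Big(\sum_k\overline{a_k}w_k'+b'\sum_i\overline{\alpha_i}\Big)+\frac\lambda2\sum_k\frac{|w_k'|^2}{u_k'}+\frac\Lambda2\|\mathbf u'-\mathbf 1\|_{\mathbf H}^2 .$$

It has a minimum in $b'$ only if $\boldsymbol\alpha\in\mathcal V$. Its minimum in $w_k'$ is at $u_k'a_k$ and contributes $-\frac\lambda2u_k'p_k$. This proves (a) and (b).

Since $\ell(\cdot,y_i)$ is minimised at $y_i$, the subgradient inequality gives $\operatorname{Re}[\overline{\alpha_i}(y_i-f(\mathbf x_i))]\ge0$. Summing over $i$,

$$\operatorname{Re}\boldsymbol\alpha^\dagger\mathbf y\ge\operatorname{Re}\sum_k\overline{a_k}w_k=\mathbf p^{\mathrm T}\mathbf u ,$$

which is (c). For the square loss, $\xi_i=f(\mathbf x_i)-y_i$. ∎

*Lemma 2.* Each $F_j$ vanishes on the null space of $F=\sum_kF_k$. Pass to the quotient by that null space, on which $F$ is an inner product. Let $s_j$ be the trace of $F_j$ in an $F$-orthonormal basis. The largest eigenvalue of $F_j$ is at most $s_j$, and $\sum_js_j=\operatorname{rank}F\le m$. ∎

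### B Proof of Theorem 1(b)

Take $d=1$, $P$ uniform on $[0,2\pi]$, $D=2^{N+1}$ and $\omega_k=k$. The features are orthonormal. Let $x_i=2\pi2^i/D$ for $1\le i\le N$. The sums $2^i+2^{i'}$ with $i\le i'$ are distinct modulo $D$. Expanding and summing over $k$ therefore gives, for all $\mathbf z\in\mathbb C^N$,

$$B(\mathbf z):=\sum_k|\boldsymbol\phi_k^\dagger\mathbf z|^4=D\big(2\|\mathbf z\|_2^4-\|\mathbf z\|_4^4\big)\le2D\|\mathbf z\|_2^4 .\tag{8}$$

Likewise $\sum_k|\boldsymbol\phi_k^\dagger\mathbf 1|^2=DN$. So the numbers $m_j=\|\boldsymbol\Pi\boldsymbol\phi_j\|_2^2=N-|\boldsymbol\phi_j^\dagger\mathbf 1|^2/N$ have mean $N-1$.

Fix $j$ with $m_j>0$ and train on $\mathbf y=\boldsymbol\phi_j$ with the square loss. Fix $\lambda$ and let $\Lambda\to0$, so that $c\to\infty$. By (4),

$$w_k=a_k+c|a_k|^2a_k .\tag{9}$$

Put $A(\mathbf z)=N\lambda\|\mathbf z\|_2^2+\sum_k|\boldsymbol\phi_k^\dagger\mathbf z|^2$ and consider the concave function

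$$\Phi(\mathbf z)=\operatorname{Re}\boldsymbol\phi_j^\dagger\mathbf z-\tfrac12A(\mathbf z)-\tfrac c4B(\mathbf z).$$

Its gradient at $\boldsymbol\alpha$ is $\mathbf y-N\lambda\boldsymbol\alpha-\sum_kw_k\boldsymbol\phi_k=b\mathbf 1$. This is orthogonal to $\mathcal V$, so $\boldsymbol\alpha$ maximises $\Phi$ on $\mathcal V$. Pairing the gradient with $\boldsymbol\alpha$ gives $a_j=A(\boldsymbol\alpha)+cB(\boldsymbol\alpha)\ge0$. Hence

$$\Phi(\boldsymbol\alpha)=\tfrac12A(\boldsymbol\alpha)+\tfrac34cB(\boldsymbol\alpha)\le\tfrac34a_j .$$

Now take $\mathbf z=t\boldsymbol\Pi\boldsymbol\phi_j$ with $t=(2cDm_j)^{-1/3}$. By (8), $\Phi(\mathbf z)\ge\frac34tm_j-\mathcal O(t^2)$ as $c\to\infty$. So $a_j\ge(1-o(1))tm_j$, and (9) gives

$$w_j\ge ca_j^3\ge(1-o(1))\frac{m_j^2}{2D}.$$

Thus $L_j\ge m_j^2/(2D)$, which also holds when $m_j=0$. Jensen's inequality gives $\sum_jL_j\ge(N-1)^2/2$. ∎

### C Proof of Theorem 2(b)

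Fix the design. Comparing the minimiser of (1) with $(\mathbf w,b,\mathbf u)=(\mathbf 0,0,\mathbf 1)$ shows that the residual $\boldsymbol\rho=N\lambda\boldsymbol\alpha$ satisfies $\|\boldsymbol\rho\|_2^2\le N$. Here $c=\lambda^{5/2}$, so (9) reads

$$w_k=(N\lambda)^{-1}\boldsymbol\phi_k^\dagger\boldsymbol\rho+N^{-3}\lambda^{-1/2}|\boldsymbol\phi_k^\dagger\boldsymbol\rho|^2\boldsymbol\phi_k^\dagger\boldsymbol\rho .$$

As $\lambda\to\infty$ we get $\mathbf w\to\mathbf 0$, and so $\boldsymbol\rho=\boldsymbol\Pi(\boldsymbol\phi_j-\sum_kw_k\boldsymbol\phi_k)\to\boldsymbol\Pi\boldsymbol\phi_j$. Therefore

$$N^3\lambda^{1/2}w_k\to|z_k|^2z_k,\qquad z_k=\boldsymbol\phi_k^\dagger\boldsymbol\Pi\boldsymbol\phi_j .$$

Always $\operatorname{err}(f,\chi_j)\le1$. If $w_j\neq0$, orthonormality gives $\operatorname{err}(f,\chi_j)\le\sum_{k\ne j}|w_k|^2/|w_j|^2$. So on the event $z_j\ge N/2$,

$$\limsup_{\lambda\to\infty}\operatorname{err}(f,\chi_j)\le\frac{64}{N^6}\sum_{k\ne j}|z_k|^6 .$$

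We have $z_j=N-|\boldsymbol\phi_j^\dagger\mathbf 1|^2/N$ and $\mathbb E|\boldsymbol\phi_j^\dagger\mathbf 1|^2=N$. By Markov's inequality the event fails with probability at most $2/N$.

For $k\ne j$ we have $|z_k|\le|\boldsymbol\phi_k^\dagger\boldsymbol\phi_j|+|\boldsymbol\phi_k^\dagger\mathbf 1|$. Both inner products are sums of $N$ independent centred variables of modulus one. Hoeffding's inequality gives $\mathbb E|z_k|^6\le CN^3$. The reverse Fatou lemma completes the proof. ∎

### D Proof of Theorem 3(b)

We use the following square-loss case of Srebro, Sridharan, and Tewari (2010, Theorem 1). Let $\mathcal G$ be a class of real functions bounded by $R$ in absolute value. Let $\mathfrak R_N$ be its Rademacher complexity, maximised over designs of size $N$. Then with probability at least $1-\delta$, all $\psi\in\mathcal G$ satisfy

$$\|\psi\|_P^2\le\frac2N\sum_i\psi(\mathbf x_i)^2+C\Big(\mathfrak R_N^2\log^3N+\frac{R^2\log(1/\delta)}N\Big).\tag{10}$$

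Let $\sigma=\max_k\sigma_k$ and set

$$t=\frac{\|\mathbf 1\|_{\mathbf H}}\sigma,\qquad\lambda=\frac tN,\qquad\Lambda=\frac\lambda{t^3\sigma^2}.$$

Let $\mathbf v^{(k)}$ attain $\sigma_k$. Since $1\le\mathbf 1^{\mathrm T}\mathbf v^{(k)}\le M\sigma_k$, we have $\overline{\mathcal C}\ge1$. The vector $\mathbf v=\sum_k|w_k^\circ|\mathbf v^{(k)}$ satisfies $v_k\ge|w_k^\circ|$ and $\|\mathbf v\|_{\mathbf H}\le\sigma$.

At the feasible point $(\mathbf w^\circ,0,\mathbf 1+t\mathbf v)$ the loss vanishes, and (1) is at most $\frac\lambda{2t}+\frac\Lambda2t^2\sigma^2=\frac\lambda t$. Each term of (1) at the minimiser obeys the same bound, so

$$\frac1N\sum_i|f(\mathbf x_i)-g(\mathbf x_i)|^2\le\frac2N,\qquad\sum_k\frac{|w_k|^2}{u_k}\le\frac2t,\qquad\|\mathbf u-\mathbf 1\|_{\mathbf H}\le\sqrt2\,t\sigma .$$

The last bound gives $\mathbf 1^{\mathrm T}\mathbf u\le M\|\mathbf u\|_{\mathbf H}\le(1+\sqrt2)\,t\,\overline{\mathcal C}$. By Cauchy–Schwarz,

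$$\|\mathbf w\|_1^2\le(\mathbf 1^{\mathrm T}\mathbf u)\sum_k\frac{|w_k|^2}{u_k}\le5\,\overline{\mathcal C}.$$

The residuals sum to zero, so $|b|\le1+\|\mathbf w\|_1$. Hence $f-g$ is a combination of $1,\chi_1,\dots,\chi_D$ whose coefficients have $\ell_1$ norm at most $R=7\,\overline{\mathcal C}^{1/2}$.

Let $\mathcal G$ consist of the real parts of all such combinations. It contains both the real and the imaginary part of $f-g$. It lies in $\sqrt2R$ times the convex hull of a symmetric set of at most $4(D+1)$ functions bounded by one. The finite-class bound therefore gives $\mathfrak R_N^2\le CR^2\log(2D)/N$. Applying (10) to the real and imaginary parts proves the claim. ∎

### E Proof of Theorem 4

(a) A non-negative symmetric matrix with constant row sum $r$ has largest eigenvalue $r$. An eigenvalue $\tau\in(0,r]$ of $\boldsymbol\Gamma$ corresponds to the eigenvalue

$$\frac\tau r\Big(\frac{r+\gamma D}{\tau+\gamma D}\Big)^2\tag{11}$$

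of $\mathbf H/h$. This is non-increasing in $\gamma$, so by (6) the same is true of $\mathcal C_\gamma$. For $\gamma>0$, (11) also gives

$$\frac{\boldsymbol\Gamma}r\preceq\frac{\mathbf H}h\preceq\Big(1+\frac r{\gamma D}\Big)^2\frac{\boldsymbol\Gamma}r .$$

Since $\boldsymbol\Gamma\ge0$, the minimum of $\mathbf v^{\mathrm T}\boldsymbol\Gamma\mathbf v$ over $\mathbf v\ge\mathbf 0$ with $v_j=1$ is $1$, attained at $\mathbf e_j$. This proves the bounds for $\gamma>0$.

At $\gamma=0$ we have $\mathbf H/h=r\boldsymbol\Gamma^{-1}$. Cauchy–Schwarz gives $v_j^2\le\Gamma_{j,j}\,\mathbf v^{\mathrm T}\boldsymbol\Gamma^{-1}\mathbf v$, with equality at the feasible vector $\boldsymbol\Gamma\mathbf e_j$. So $\mathcal C_0^2=Dr$.

(b) The eigenvalues of $\boldsymbol\Gamma$ lie in $(0,D]$, so

$$\frac{\boldsymbol\Gamma}{(1+\gamma)^2D^2}\preceq\mathbf H\preceq\frac{\boldsymbol\Gamma}{\gamma^2D^2}.$$

The upper bound gives $\sigma_j\le\|\mathbf e_j\|_{\mathbf H}\le1/(\gamma D)$. For $\mathbf v\ge\mathbf 0$ we have $\mathbf v^{\mathrm T}\boldsymbol\Gamma\mathbf v\ge\kappa_0(\mathbf 1^{\mathrm T}\mathbf v)^2$, so the lower bound gives $M\le(1+\gamma)D/\sqrt{\kappa_0}$. Multiplying these proves (b). ∎

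### F Proof of Corollary 5

Let $Z$ be chi-squared with $d$ degrees of freedom. By the Chernoff bound, each of the events $Z<d/2$ and $Z>2d$ has probability at most $e^{-d/11}$. Hence, outside an event of probability at most $D^2e^{-d/11}\le e^{-d/20}$,

$$\|\boldsymbol\omega_j\|^2\ge d/2\quad\text{for all }j,\qquad d\le\|\boldsymbol\omega_j-\boldsymbol\omega_k\|^2\le4d\quad\text{for all }j\ne k .$$

The off-diagonal entries of the $L^2(P)$ Gram matrix of $1,\chi_1,\dots,\chi_D$ are $e^{-\|\boldsymbol\omega_j\|^2/2}$ and $e^{-\|\boldsymbol\omega_j-\boldsymbol\omega_k\|^2/2}$. All are at most $e^{-d/4}$. Geršgorin's theorem gives $\nu\ge1-De^{-d/4}\ge1-e^{-d/5}$.

The frequencies are distinct, so $\boldsymbol\Gamma$ is positive definite, and its entries are at least $e^{-2}$. Part (a) now follows from (2) and Theorem 1(a). Part (b) follows from Theorem 4(b). ∎

### G Proof of Theorem 6

Put $q=e^{-\pi^2/(2l^2)}=(n-1)/(n+1)$. The entry $\Gamma_{\mathbf s,\mathbf s'}$ is $q$ raised to the Hamming distance between $\mathbf s$ and $\mathbf s'$, so $\boldsymbol\Gamma$ is homogeneous. Its eigenvectors are $\psi_S(\mathbf s)=(-1)^{\sum_{i\in S}s_i}$ for $S\subseteq\{1,\dots,n\}$. The eigenvalues are $rn^{-|S|}$, where

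$$r=(1+q)^n=D(1+1/n)^{-n}\ge D/e .$$

Theorem 4(a) gives $\mathcal C_0\ge D/\sqrt e$.

Let $\theta=\gamma D/r\in[\gamma,e\gamma]$ and $\hat v(S)=\sum_{\mathbf s}v_{\mathbf s}\psi_S(\mathbf s)$. By (6) and (11),

$$\mathcal C_\gamma^2=\min_{\mathbf v\ge\mathbf 0,\ v_{\mathbf 0}=1}\sum_S\eta_{|S|}\hat v(S)^2,\qquad\eta_i=\frac{n^{-i}(1+\theta)^2}{(n^{-i}+\theta)^2}.\tag{12}$$

*Lower bound.* Here $\theta\le(3n)^{-k}$. Let $G=V_k^{-1}\sum_{|S|\le k}\psi_S$ and expand $G^2=\sum_S\zeta_S\psi_S$. Since $G(\mathbf 0)=1$, every feasible $\mathbf v$ satisfies

$$1\le\sum_{\mathbf s}v_{\mathbf s}G(\mathbf s)^2=\sum_S\zeta_S\hat v(S).$$

Cauchy–Schwarz and the bound $1/\eta_i\le2(n^{-i}+\theta^2n^i)$ give

$$\mathcal C_\gamma^{-2}\le2\sum_Sn^{-|S|}\zeta_S^2+2\theta^2\sum_Sn^{|S|}\zeta_S^2 .$$

Take expectations over uniform $\mathbf s$. We have $|\zeta_S|\le\mathbb EG^2=1/V_k$ and $\sum_Sn^{-|S|}\le e$, so the first sum is at most $e/V_k^2$.

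For the second sum, $\zeta_S=0$ when $|S|>2k$. Bonami's inequality states that $\mathbb EG^4\le9^k(\mathbb EG^2)^2$ for every $G$ of degree at most $k$ (O'Donnell 2014, Chapter 9). Thus $\sum_S\zeta_S^2=\mathbb EG^4\le9^k/V_k^2$, and the second sum is at most $(3n)^{2k}/V_k^2$. Altogether,

$$\mathcal C_\gamma^{-2}\le\frac{2(e+1)}{V_k^2}\le\frac9{V_k^2}.$$

*Upper bound.* Here $\theta\ge n^{-k/2}$, so $\eta_i\le n^{-i}(1+1/\theta)^2\le4n^{k-i}$. Take

$$\mathbf v=\mathbf e_{\mathbf 0}+\frac1D\sum_{|S|<k}(\mathbf 1-\psi_S).$$

This vector is non-negative and has $v_{\mathbf 0}=1$. Its transform equals $V_{k-1}$ at $S=\emptyset$, vanishes for $1\le|S|<k$, and equals $1$ for $|S|\ge k$. Using $\eta_0=1$ and $\binom ni\le\binom nk\binom{n-k}{i-k}$ in (12),

$$\mathcal C_\gamma^2\le V_{k-1}^2+4\sum_{i\ge k}\binom nin^{k-i}\le V_{k-1}^2+4e\binom nk\le16V_k^2 .$$

*Consequences.* We have $(n/k)^k\le V_k\le(en/k)^k$. If $1/\gamma$ is polynomially bounded in $n$, the upper bound applies with a fixed $k$. Otherwise, for every fixed $k$ the lower bound applies for infinitely many $n$, so $\mathcal C_\gamma$ is not polynomially bounded.

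For $\gamma=D^{-\beta}$ and large $n$, the lower bound applies with $k=\lfloor(\beta n\log2-\log3)/\log(3n)\rfloor$. The upper bound applies with $k=\lceil2\beta n\log2/\log n\rceil$. Both values are $\Theta(n/\log n)$, and for such $k$ we have $\log V_k=\Theta(n\log\log n/\log n)$. ∎
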